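# Asymptotic normality of Bures–Wasserstein dependence coefficients: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of De Keyser and Gijbels that the rank-based estimators of the two Bures–Wasserstein dependence coefficients between $k$ random vectors are asymptotically normal under a Gaussian copula. The proof covers arbitrary block sizes, yields the same explicit variance, and treats both coefficients together. A Gram factorization gives the normalizing constants, two difference identities give the derivatives, and the limit law comes from the univariate central limit theorem. No eigenvalue theorem for partitioned matrices and no limit theorem for rank statistics is assumed.

*Keywords:* Bures–Wasserstein distance, Gaussian copula, Normal scores rank correlation, Order statistics

## 1. Introduction

Dependence between groups of variables can be summarized in many ways, from canonical correlations [10] to distance correlation [15]. Mordant and Segers [12] used optimal transport for this purpose. They obtained two coefficients for a pair of random vectors, both computable from a covariance matrix. De Keyser and Gijbels [5] extended these to $k$ random vectors with a Gaussian copula. Their main result, Theorem 1 in [5], is the asymptotic normality of the plug-in estimators based on normal scores, with an explicit variance.

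The proof in [5], which is the only one we know for general $k$, follows the plan of [12] and has three parts. First, the matrix of maximal dependence is diagonalized by listing its eigenvectors. Its extremality is obtained by chaining $k-1$ inequalities from [17], with a case analysis to match their index sets. Second, the two coefficients are differentiated separately, using three auxiliary lemmas, results from [12], and the Sylvester equation for the derivative of the matrix square root. Third, the expansion of the normal scores correlation in [11], which rests on the theory of rank statistics in [14], is combined with a matrix central limit theorem.

Our purpose is to replace each part by a direct computation.

- Exchanging the factors of a Gram matrix turns a block matrix into a sum of $k$ matrices with known eigenvalues. This gives the extremal bound and its attainment together, without induction on $k$.
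- Only the trace of a matrix square root needs differentiating, and an exact identity for its increments is available.
- The matrix in the variance formula defines a quadratic form that barely changes when Gaussian observations are replaced by their normal scores. A crude estimate for order statistics is enough to show this.

The contribution is this route to the theorem, and its ingredients have precedents. The use of majorization, and the reduction of the second coefficient to the first by squaring the diagonal blocks, come from [12]. Eigenvalue inequalities for several blocks go back at least to [16], and the Gram argument is the one behind the decomposition of Bourin and Lee (Lemma 1.1 in [4]). The non-symmetric square root used below appears in [1], and the perturbation formula for a simple eigenvalue is classical. The comparison of quadratic forms is due to Hoff, Niu and Wellner (Theorem 3.1 in [9]), and Zhao [18] recently gave a sharp entrywise version. These two papers take their order statistic estimates from [6] and [2], respectively. We prove a weaker, sufficient estimate in a few lines, through the logit transform, as in Appendix E of [7], and Rényi's representation, as in [3].

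Section 2 introduces the coefficients, computes their normalization and states the theorem. Section 3 comments on the hypotheses. The complete proofs are in Appendix A.

## 2. The Gaussian copula setting

Fix $k\ge2$ and positive integers $d_1,\dots,d_k$ with sum $q$ and maximum $d$. Every $q\times q$ matrix $A$ is partitioned into blocks $A_{im}$ of size $d_i\times d_m$. We write $A_0=\operatorname{diag}(A_{11},\dots,A_{kk})$ for its block diagonal part and $D_A$ for its diagonal part. The Euclidean and Frobenius norms are both denoted by $\|\cdot\|$, and $r\in\{1,2\}$ throughout.

### 2.1. The dependence coefficients

The squared Bures–Wasserstein distance between positive semi-definite matrices is
$$
d_W^2(A,B)=\operatorname{tr}A+\operatorname{tr}B-2\operatorname{tr}\{(B^{1/2}AB^{1/2})^{1/2}\}.
$$

**Definition 1** ([5, 12]). Let $R$ be positive semi-definite with non-zero diagonal blocks, and let $\Gamma$ be the set of positive semi-definite $A$ with $A_0=R_0$. Put
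$$
\mathcal D_1(R)=\frac{d_W^2(R,I_q)-\sum_i d_W^2(R_{ii},I_{d_i})}{\sup_{A\in\Gamma}d_W^2(A,I_q)-\sum_i d_W^2(R_{ii},I_{d_i})},
\qquad
\mathcal D_2(R)=\frac{d_W^2(R,R_0)}{\sup_{A\in\Gamma}d_W^2(A,R_0)}.
$$

Since $\operatorname{tr}R=\operatorname{tr}R_0$, the numerator of $\mathcal D_r(R)$ equals $2\{a_r(R)-b_r(R)\}$, where
$$
a_r(R)=\operatorname{tr}\big(R_0^{r/2}\big),\qquad
b_r(R)=\operatorname{tr}\Big\{\big(R_0^{(r-1)/2}RR_0^{(r-1)/2}\big)^{1/2}\Big\},
$$
and a zeroth power is the identity. The function $a_r$ is constant on $\Gamma$, so finding the denominator amounts to minimizing $b_r$ over $\Gamma$.

### 2.2. Maximal dependence

Let $\lambda_{1,i}\ge\dots\ge\lambda_{d_i,i}$ be the eigenvalues of $R_{ii}$, with orthonormal eigenvectors $u_{j,i}$. Set $\lambda_{j,i}=0$ for $d_i<j\le q$, and define
$$
\sigma_{j,r}=\sum_{i=1}^k\lambda_{j,i}^r,\qquad c_r(R)=\sum_{j=1}^{d}\sigma_{j,r}^{1/2}.
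$$
Let $L_i$ be the $q\times d_i$ matrix whose $j$-th row is $\lambda_{j,i}^{1/2}u_{j,i}^{\mathrm T}$ for $j\le d_i$ and zero otherwise. With $L=(L_1\ \cdots\ L_k)$, put $R_m=L^{\mathrm T}L$. This is the matrix called $R_m$ in [5], in factored form. It belongs to $\Gamma$ because $L_i^{\mathrm T}L_i=R_{ii}$.

**Proposition 1.** *For $R$ as in Definition 1, we have $\min_{A\in\Gamma}b_r(A)=b_r(R_m)=c_r(R)<a_r(R)$. Consequently,*
$$
\mathcal D_r(R)=\frac{a_r(R)-b_r(R)}{a_r(R)-c_r(R)}.\tag{1}
$$

### 2.3. Asymptotic normality

Let $X$ be a $q$-dimensional random vector with continuous marginal distribution functions $F_1,\dots,F_q$, and let $\Phi$ be the standard normal distribution function. We say that $X$ has a Gaussian copula with correlation matrix $R$ if $(\Phi^{-1}(F_s(X_s)))_{s=1}^q\sim\mathcal N_q(0,R)$.

Given an i.i.d. sample $X^{(1)},\dots,X^{(n)}$ with $n\ge2$, form the $n\times q$ matrix of normal scores
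$$
\widehat Z_{\ell s}=\Phi^{-1}\left(\frac{\text{rank of }X_s^{(\ell)}\text{ among }X_s^{(1)},\dots,X_s^{(n)}}{n+1}\right).
$$
The matrix of normal scores rank correlations is
$$
\widehat R_n=\frac{\widehat Z^{\mathrm T}\widehat Z}{nv_n},\qquad
v_n=\frac1n\sum_{\ell=1}^n\Big\{\Phi^{-1}\Big(\frac{\ell}{n+1}\Big)\Big\}^2.
$$
Almost surely there are no ties, and $\widehat R_n$ is then positive semi-definite with unit diagonal.

For positive definite $R$, put
$$
C_r=a_r(R)-b_r(R_m),\qquad
J=R_0^{-1/2}\big(R_0^{1/2}RR_0^{1/2}\big)^{1/2}R_0^{-1/2},
$$
and let $\Upsilon_r$ be the block diagonal matrix with blocks
$$
(\Upsilon_r)_{ii}=\sum_{j=1}^{d_i}\lambda_{j,i}^{r-1}\sigma_{j,r}^{-1/2}\,u_{j,i}u_{j,i}^{\mathrm T}.\tag{2}
$$

**Theorem 1** (De Keyser and Gijbels [5]). *Let $X$ have a Gaussian copula with positive definite correlation matrix $R$, and suppose that each $R_{ii}$ has $d_i$ distinct eigenvalues. Then, for $r\in\{1,2\}$ and $n\to\infty$,*
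$$
\sqrt n\,\big\{\mathcal D_r(\widehat R_n)-\mathcal D_r(R)\big\}\xrightarrow{d}\mathcal N(0,\zeta_r^2),
\qquad
\zeta_r^2=2\operatorname{tr}\big[\{R(M_r-D_{M_rR})\}^2\big],
$$
*where*
$$
\begin{aligned}
M_1&=\frac1{2C_1}\Big[-R^{-1/2}+\{1-\mathcal D_1(R)\}R_0^{-1/2}+\mathcal D_1(R)\Upsilon_1\Big],\\
M_2&=\frac1{C_2}\Big[-\tfrac12(J_0+J^{-1})+\{1-\mathcal D_2(R)\}I_q+\mathcal D_2(R)\Upsilon_2\Big].
\end{aligned}
$$

**Remark 1.** In [5], the blocks are ordered by size, and the weights in (2) are the entries of diagonal matrices $\Delta_i$ (for $r=1$) and $\widetilde\Delta_i$ (for $r=2$), defined recursively in equation (13) of that paper. The two descriptions agree. The $j$-th entry first appears at the smallest $i$ with $d_i\ge j$, with value $\lambda_{j,i}^{r-1}\sigma_{j,r}^{-1/2}$, and each later step multiplies it by $(\lambda_{j,i}/\lambda_{j,i-1})^{r-1}$.

The statement in [5] also assumes $R\ne R_0$. We allow $R=R_0$. In that case $M_r=0$ and the limit is the point mass at zero, as noted in Remark 3 of [5].

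## 3. Discussion

The proof shows where each hypothesis is needed. Proposition 1 holds for singular matrices and for repeated eigenvalues. Positive definiteness keeps the square roots away from zero. Distinctness of the eigenvalues enters only through formula (3) below.

The Gaussian copula matters mainly because uncorrelated jointly Gaussian variables are independent. This also explains the shape of the variance. Subtracting a diagonal matrix from $M_r$ does not affect the linear term of the estimation error, because $\widehat R_n-R$ has zero diagonal. The matrix $G=M_r-D_{M_rR}$ is the only such modification for which $GR$ has zero diagonal, and this property makes the effect of ranking negligible.

## Appendix A. Proofs of the results of Section 2

Besides elementary linear algebra and probability, including continuity of eigenvalues and of the positive definite square root, we use two textbook facts.

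- *Fan's maximum principle* [8]. The sum of the $\ell$ largest eigenvalues of a symmetric matrix $A$ is the maximum of $\operatorname{tr}(PA)$ over orthogonal projections $P$ of rank $\ell$. In particular, it is subadditive in $A$.
- *Rényi's representation* [13]. The $\ell$-th largest of $n$ independent standard exponential variables is distributed as $\sum_{j=\ell}^n\xi_j/j$, where the $\xi_j$ are independent standard exponential variables.

### A.1. Proof of Proposition 1

Write $A\in\Gamma$ as $B^{\mathrm T}B$ with $B$ square, and split $W=BR_0^{(r-1)/2}$ into column blocks $W_i$ of size $q\times d_i$. Then $W_i^{\mathrm T}W_i=R_{ii}^r$, so $W_iW_i^{\mathrm T}$ has eigenvalues $\lambda_{1,i}^r\ge\dots\ge\lambda_{q,i}^r$. The matrices
$$
W^{\mathrm T}W=R_0^{(r-1)/2}AR_0^{(r-1)/2}
\qquad\text{and}\qquad
WW^{\mathrm T}=\sum_{i=1}^kW_iW_i^{\mathrm T}
$$
have the same eigenvalues $\mu_1\ge\dots\ge\mu_q\ge0$, and $b_r(A)=\sum_j\mu_j^{1/2}$.

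By Fan's principle, $\delta_\ell=\sum_{j\le\ell}(\sigma_{j,r}-\mu_j)\ge0$ for every $\ell$. Taking traces gives $\delta_q=0$. For $\varepsilon>0$, the slopes $t_j=\frac12(\mu_j+\varepsilon)^{-1/2}$ are non-decreasing in $j$. Concavity of the square root and summation by parts give
$$
\sum_{j=1}^q\Big(\sqrt{\sigma_{j,r}+\varepsilon}-\sqrt{\mu_j+\varepsilon}\Big)
\le\sum_{j=1}^qt_j(\sigma_{j,r}-\mu_j)
=\sum_{\ell=1}^{q-1}(t_\ell-t_{\ell+1})\delta_\ell\le0.
$$
Letting $\varepsilon\to0$ yields $c_r(R)\le b_r(A)$.

For $B=L$, we have $W_iW_i^{\mathrm T}=\operatorname{diag}(\lambda_{1,i}^r,\dots,\lambda_{q,i}^r)$. Hence $\mu_j=\sigma_{j,r}$, and $b_r(R_m)=c_r(R)$.

Finally, $\sigma_{j,r}^{1/2}\le\sum_i\lambda_{j,i}^{r/2}$ for all $j$. The inequality is strict for $j=1$, since $k\ge2$ and every $\lambda_{1,i}$ is positive. Summing over $j$ gives $c_r(R)<a_r(R)$. $\square$

### A.2. Auxiliary lemmas and proof of Theorem 1

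**Lemma 1.** *Under the hypotheses of Theorem 1, as $H\to0$ through symmetric matrices,*
$$
\mathcal D_r(R+H)=\mathcal D_r(R)+\operatorname{tr}(M_rH)+o(\|H\|).
$$

*Proof.* We compute the gradients at $R$ of the three functions in (1), with respect to the trace inner product.

*The functions $a_r$ and $c_r$.* Let $\lambda=\lambda_{j,i}$ and $u=u_{j,i}$, with $j\le d_i$. Let $\lambda'$ be the $j$-th eigenvalue of $R_{ii}+H_{ii}$, with a unit eigenvector $u'$ such that $u^{\mathrm T}u'\ge0$. Since $\lambda'\to\lambda$ and $\lambda$ is simple, the only possible limit point of $u'$ is $u$. The identity $(\lambda'-\lambda)u^{\mathrm T}u'=u^{\mathrm T}H_{ii}u'$ therefore gives
$$
\lambda'-\lambda=\operatorname{tr}(uu^{\mathrm T}H_{ii})+o(\|H\|).\tag{3}
$$
Both $a_r=\sum_{i,j}\lambda_{j,i}^{r/2}$ and $c_r$ are smooth functions of these positive eigenvalues. By the chain rule,
$$
\nabla a_r=\tfrac r2R_0^{r/2-1},\qquad \nabla c_r=\tfrac r2\Upsilon_r.
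$$

*The function $b_r$.* Any two square matrices $S,T$ of the same size satisfy
$$
2(T^2-S^2)=(T+S)(T-S)+(T-S)(T+S).
$$
If $T+S$ is invertible, multiplying by its inverse and taking traces gives
$$
\operatorname{tr}T-\operatorname{tr}S=\operatorname{tr}\{(T+S)^{-1}(T^2-S^2)\}.\tag{4}
$$
For $r=1$, take $S=R^{1/2}$ and $T=(R+H)^{1/2}$. Then $T\to S$ and $T^2-S^2=H$, so $\nabla b_1=\frac12R^{-1/2}$.

For $r=2$, take
$$
S=R_0J=R_0^{1/2}\big(R_0^{1/2}RR_0^{1/2}\big)^{1/2}R_0^{-1/2}.
$$
This matrix is invertible, with $\operatorname{tr}S=b_2(R)$ and $S^2=R_0R$. Let $T$ be the same expression evaluated at $R+H$. Then $T\to S$ and $T^2-S^2=H_0R+R_0H+H_0H$. Since $RS^{-1}=R_0^{-1}S=J$ and $S^{-1}R_0=J^{-1}$, identity (4) gives
$$
b_2(R+H)-b_2(R)=\tfrac12\operatorname{tr}(JH_0)+\tfrac12\operatorname{tr}(J^{-1}H)+o(\|H\|).
$$
As $\operatorname{tr}(JH_0)=\operatorname{tr}(J_0H)$, we obtain $\nabla b_2=\frac12(J_0+J^{-1})$.

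Formula (1) holds in a neighbourhood of $R$, and the quotient rule yields
$$
\nabla\mathcal D_r=C_r^{-1}\big[-\nabla b_r+\{1-\mathcal D_r(R)\}\nabla a_r+\mathcal D_r(R)\nabla c_r\big]=M_r.\qquad\square
$$

**Lemma 2.** *Let $V_1<\dots<V_n$ be the order statistics of $n$ independent uniform variables on $(0,1)$, and let $p_\ell=\ell/(n+1)$. Then*
$$
\mathbb E\sum_{\ell=1}^n\{\Phi^{-1}(V_\ell)-\Phi^{-1}(p_\ell)\}^2\le6\pi(1+\ln n).
$$

*Proof.* With $\phi=\Phi'$, we have
$$
\Phi(x)\{1-\Phi(x)\}\le\int_0^\infty\phi(|x|+t)\,dt\le\phi(x)\int_0^\infty e^{-t^2/2}\,dt=\sqrt{\pi/2}\,\phi(x).
$$
Thus $\ln\{\Phi/(1-\Phi)\}$ has derivative at least $\sqrt{2/\pi}$. For $v,p\in(0,1)$, it follows that
$$
\{\Phi^{-1}(v)-\Phi^{-1}(p)\}^2\le\pi\Big(\ln^2\frac vp+\ln^2\frac{1-v}{1-p}\Big).
$$
Now $1-V_\ell$ is distributed as $V_{n+1-\ell}$, and $1-p_\ell=p_{n+1-\ell}$. The expectation in the lemma is therefore at most $2\pi\sum_\ell\mathbb E\ln^2(p_\ell/V_\ell)$.

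By Rényi's representation of $-\ln V_\ell$, the variable $\ln(p_\ell/V_\ell)$ has variance $\sum_{j=\ell}^nj^{-2}\le2/\ell$ and mean
$$
\sum_{j=\ell}^n\Big\{\frac1j-\ln\Big(1+\frac1j\Big)\Big\}.
$$
This mean lies in $[0,1/\ell]$, because $1/(j+1)\le\ln(1+1/j)\le1/j$. Hence $\mathbb E\ln^2(p_\ell/V_\ell)\le3/\ell$, and summing over $\ell$ completes the proof. $\square$

The treatment of the cross term in the next proof follows [9].

**Lemma 3.** *Let $X$ have a Gaussian copula with correlation matrix $R$. For any symmetric $M$, with $G=M-D_{MR}$,*
$$
\sqrt n\,\operatorname{tr}\{M(\widehat R_n-R)\}\xrightarrow{d}\mathcal N\big(0,\,2\operatorname{tr}\{(RG)^2\}\big).
$$

*Proof.* Let $Z$ be the $n\times q$ matrix with entries $\Phi^{-1}(F_s(X_s^{(\ell)}))$. Its rows $z_1^{\mathrm T},\dots,z_n^{\mathrm T}$ are independent $\mathcal N_q(0,R)$ vectors, and almost surely its columns have the same ranks as the data. Put $E=\widehat Z-Z$, and indicate the columns of $Z$, $E$ and $ZG$ by a subscript $s$.

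The column $E_s$ is a function of $Z_s$ alone, and Lemma 2 gives $\mathbb E\|E_s\|^2=O(\ln n)$. In particular, $\sqrt{v_n}=\|Z_1+E_1\|/\sqrt n\to1$ by the law of large numbers.

Since $\widehat R_n$ has unit diagonal, $\operatorname{tr}(D_{MR}\widehat R_n)=\operatorname{tr}(MR)$. Hence $\operatorname{tr}\{M(\widehat R_n-R)\}=\operatorname{tr}(G\widehat R_n)$, and substituting $\widehat Z=Z+E$ gives
$$
nv_n\operatorname{tr}\{M(\widehat R_n-R)\}
=\sum_{\ell=1}^nz_\ell^{\mathrm T}Gz_\ell+2\sum_{s=1}^qE_s^{\mathrm T}(ZG)_s+\operatorname{tr}(GE^{\mathrm T}E).\tag{5}
$$
The last term is bounded in absolute value by $\|G\|\|E\|^2=O_p(\ln n)$.

For the middle term, the jointly Gaussian vectors $(ZG)_s$ and $Z_s$ have cross-covariance $(GR)_{ss}I_n$. This vanishes, because $(GR)_{ss}=(MR)_{ss}(1-R_{ss})=0$. So $(ZG)_s$ is independent of $Z_s$, and hence of $E_s$. It is centred with covariance $(GRG)_{ss}I_n$, which gives
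$$
\mathbb E\big[\{E_s^{\mathrm T}(ZG)_s\}^2\big]=(GRG)_{ss}\,\mathbb E\|E_s\|^2=O(\ln n).
$$
The last two terms of (5) are therefore $o_p(\sqrt n)$.

The summands of the first term are i.i.d. Each is a linear combination of independent $\chi_1^2$ variables, with the eigenvalues of $R^{1/2}GR^{1/2}$ as coefficients. Its mean is thus $\operatorname{tr}(GR)=0$ and its variance is $2\operatorname{tr}\{(RG)^2\}$. Divide (5) by $\sqrt n\,v_n$ and apply the central limit theorem and Slutsky's lemma. $\square$

*Proof of Theorem 1.* Letting $M$ run through a basis of the symmetric matrices in Lemma 3 shows that $\|\widehat R_n-R\|=O_p(n^{-1/2})$. By Lemma 1,
$$
\sqrt n\,\{\mathcal D_r(\widehat R_n)-\mathcal D_r(R)\}=\sqrt n\,\operatorname{tr}\{M_r(\widehat R_n-R)\}+o_p(1).
$$
The matrix $M_r$ is symmetric, so Lemma 3 with $M=M_r$ gives the stated limit. $\square$
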